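# One Bit in the Learning Target Separates Linear from Near-Optimal Regret in Bandit Alignment

Claude

*Autonomous unpublished manuscript*

## Abstract

In the beta-Bernoulli bandit alignment problem of Jeon and Van Roy, an agent must learn both what its $N$ arms do and what a human wants. They bound the regret of information-directed sampling (IDS) by $\tilde O(N^{3/4}T^{3/4})$, for an agent that seeks information about every parameter. The usual way to improve such an agent is to seek information only about the optimal action. We prove that this fails: in their problem, IDS incurs *linear* regret for every learning target that depends only on the mean rewards. We then show that one more bit is enough. If the target is the optimal arm together with the outcome of that arm which the human prefers, the regret of IDS is $\tilde O(N+N^{1/6}T^{1/3})$. Every agent incurs regret $\Omega(\min\{T^{2/3},N+N^{1/6}T^{1/3}\})$, so this is optimal up to logarithms for $T\ge N^{3/2}$, and for all $T$ after discarding surplus arms. Over arbitrary product priors, the new target guarantees $\tilde O(N^{1/3}T^{2/3})$, whereas the full-parameter target can incur $\Omega(\min\{T,N^{2/3}T^{2/3}\})$.

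## 1 Introduction

An agent that acts for a person has two things to learn: the consequences of its actions, and how the person values them. The person's attention is costly, so the agent cannot ask about everything. Its designer must decide what is worth learning.

Jeon and Van Roy (2024), building on Freedman et al. (2023), capture this situation with *bandit alignment problems*. In their beta-Bernoulli instance, Thompson sampling has linear regret, while IDS has regret $\tilde O(N^{3/4}T^{3/4})$. They conjecture $O(\sqrt{NT})$ for their agent, and they ask for lower bounds and for other effective algorithms. Their agent measures information about the entire parameter vector. The standard form of IDS (Russo and Van Roy, 2014) measures information about the optimal action, and later work advocates still more economical *learning targets* (Arumugam and Van Roy, 2021; Lu et al., 2023). A smaller target is therefore the natural route to a better guarantee.

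Existing theory does not say whether that route succeeds. Rates of $T^{2/3}$ are known for globally observable partial monitoring, through information about the optimal action (Lattimore and Szepesvári, 2019) and through a frequentist form of IDS (Kirschner et al., 2020). There, reward differences are linear in observable means. In bandit alignment, the reward multiplies two means that are observed separately. The closest warnings come from Lattimore and Hao (2021), who show that the worst-case information ratio gives a loose bound in the sign-symmetric problem of phase retrieval, and from Foster et al. (2022), who relate the information ratio to the convex hull of the model class. Frazier and Powell (2010) study the related fact that one measurement can be nearly worthless when several are valuable.

In this paper, we show that shrinking the target in the standard way is ruinous, and that stopping one bit short is nearly optimal. An observation from an untried arm is independent of all mean rewards, so an agent that is curious only about rewards can remain with its first arm forever. Adding the direction of the human's preference at the best arm removes this obstacle. The resulting agent needs no tuning or knowledge of the horizon, and it reduces the exponent of $T$ in the guarantee from $3/4$ to $1/3$. A lower bound for all agents shows that only logarithmic factors remain to be gained once $T\ge N^{3/2}$.

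## 2 Probabilistic Framework

We write $\mathbb P_t$, $\mathbb E_t$ and $\mathrm{Cov}_t$ for probability, expectation and covariance given the history $H_t=(A_0,O_1,\dots,A_{t-1},O_t)$. A hat denotes a posterior mean, and $\mathrm{kl}$ denotes Bernoulli relative entropy. We set $\mathrm{sgn}(0)=1$. The symbols $c,C$ denote positive absolute constants that may change between occurrences. Posteriors and information gains are computed exactly.

## 3 Problem Formulation

### 3.1 Problem Definition

There are $N\ge2$ arms, each with two actions. Pulling arm $a$ returns a Bernoulli$(\phi_a)$ observation. The query $\bar a$ returns a Bernoulli$(\theta_a)$ response from the human. Observations are independent given the parameters, and rewards are never observed. With $x_a=2\phi_a-1$ and $y_a=2\theta_a-1$, the mean rewards are
$$\mu_a=\phi_a\theta_a+(1-\phi_a)(1-\theta_a)=\frac{1+x_ay_a}{2},\qquad \mu_{\bar a}=-1.$$
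Let $\mu^*=\max_a\mu_a$, and let $A^*$ be the smallest maximizing arm. The regret of an agent $\pi$ at horizon $T\ge1$ is
$$\Re(\pi,T)=\mathbb E\sum_{t=0}^{T-1}(\mu^*-\mu_{A_t}).$$

A *product prior* makes the $2N$ parameters independent, with arbitrary laws on $[0,1]$. Its posteriors are also products. Unless stated otherwise, we use the prior of Jeon and Van Roy, under which the parameters are independent and uniform.

### 3.2 Learning Targets

A *learning target* $\chi$ is a function of $(\theta,\phi)$ and independent noise. For an action $b$, let $\Delta_t(b)=\mathbb E_t[\mu^*-\mu_b]$. Let the *gain* $g_t(b)$ be the mutual information under $\mathbb P_t$ between $\chi$ and an observation from $b$. Both extend linearly to distributions over actions. IDS with target $\chi$ draws $A_t$ from
$$\pi_t\in\arg\min_\pi\frac{\Delta_t(\pi)^2}{g_t(\pi)},$$
where $0/0=0$ and $z/0=\infty$ for $z>0$. Jeon and Van Roy take $\chi=(\theta,\phi)$.

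## 4 Insufficiency of Standard Targets

In this section, we give lower bounds for the two standard kinds of target. All proofs are in the appendices.

### 4.1 Reward-Only Targets

Call a target *reward-only* if it is a function of $(\mu_1,\dots,\mu_N)$ and independent noise. Examples are $A^*$, the vector of mean rewards, the first nearly optimal arm, and Blahut–Arimoto targets whose distortion is a function of regret. An arm is *opened* once either of its actions has been taken.

**Lemma 1 (unopened arms are uninformative).** *For every reward-only target, both actions of an unopened arm have gain zero.*

Some restriction on ties is needed for a general statement, since a constant target makes every distribution a minimizer. Call tie-breaking *conservative* if it avoids an action of an unopened arm whenever an action of an opened arm has no larger regret and no smaller gain. A conservative minimizer always exists.

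**Theorem 2 (reward-only regret bound).** *Let $\pi$ be IDS with a reward-only target, which may be chosen anew at each history. Suppose that either*

1. *ties are broken conservatively, or*
2. *$N\ge3$ and the target determines $A^*$, with ties broken arbitrarily.*

*Then, with probability at least $1/8$, the agent never opens a second arm. For all $T$,*
$$\Re(\pi,T)\ge T/576.$$

The second case covers standard IDS, whose target is $A^*$. The cause is a symmetry. Reversing both the arm's outcomes and the human's preference preserves the reward, so an observation of either one says nothing about reward until something is known about the arm.

### 4.2 The Full-Parameter Target

The target $(\theta,\phi)$ escapes Lemma 1. However, it values preferences even when they cannot affect any decision.

**Theorem 3 (full-parameter regret bound).** *For all $N\ge4$ and $T$, there is a product prior under which IDS with target $(\theta,\phi)$ satisfies*
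$$\Re(\pi,T)\ge\tfrac1{64}\min\big\{T,\ (\lfloor N/2\rfloor T)^{2/3}\big\}.$$

## 5 Information-Directed Sampling with One More Bit

### 5.1 Algorithm

Let $\pi_+$ be IDS, with arbitrary tie-breaking, for the target
$$\chi=(A^*,S),\qquad S=\mathrm{sgn}(y_{A^*}).$$
The bit $S$ records which outcome of the optimal arm the human prefers. The target takes at most $2N$ values.

### 5.2 Regret Bound

Write $\mathbf 1_a=\mathbf 1\{A^*=a\}$. When rewards are observed, the covariance of $\mu_a$ and $\mathbf 1_a$ certifies that arm $a$ is informative (Russo and Van Roy, 2016). The extra bit lets us transfer this covariance to the two parameters that can be observed here.

**Lemma 4 (sign inequality).** *Under any product prior,*
$$\mathrm{Cov}_t(\mu_a,\mathbf 1_a)\le\mathrm{Cov}_t(\phi_a,S\mathbf 1_a)+|\mathrm{Cov}_t(\theta_a,\mathbf 1_a)|.$$

**Theorem 5 (regret bound for product priors).** *Under any product prior,*
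$$\Re(\pi_+,T)\le4\,(N\ln 2N)^{1/3}\,T^{2/3}.$$

At $T=N^2$ this is $\tilde O(T^{5/6})$, while the bound of Theorem 3 is still linear.

If $\theta$ is known, then $S$ is a function of $A^*$. If $\phi$ is known, the first term on the right of Lemma 4 vanishes. In either case the proof of Theorem 5 also applies to the target $A^*$. Thus standard IDS can fail only when the environment and the human are *both* uncertain.

The uniform prior permits a much faster rate. Define
$$\delta_t=\min_b\Delta_t(b),\qquad g_t^*=\max_b g_t(b),\qquad \epsilon_t=1-\max_z\mathbb P_t(\chi=z),\qquad K_t=\epsilon_t/g_t^*.$$
We call $K_t$ the *learning time*, since it compares the remaining uncertainty with the best available gain. Let $\gamma$ be the gap between the two largest mean rewards, and define the *margin*
$$M=\min\{\sqrt N\gamma,\ |y_{A^*}|\}.$$
Fix $T$, and set
$$L=\ln(4NT),\qquad \lambda=\sqrt{2L/N},\qquad B=NL\lambda=\sqrt{2NL^3}.$$
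The central step shows that learning can be slow only when a small margin is plausible.

**Lemma 6 (slow learning implies a small margin).** *There are an absolute constant $C_0$ and a set of "regular" histories, with $\mathbb P(H_t\text{ is not regular})\le3/(NT)$ for each $t$, such that the following holds. At every regular history with $\epsilon_t>1/T$ and $K_t\ge C_0NL$,*
$$\mathbb P_t\Big(M\le C\sqrt{B/K_t}\Big)\ge\frac14,\qquad \delta_t\le C\sqrt{\frac{B}{NK_t}}+\frac{CB}{K_t}+\frac1T.$$

We combine it with a bound on the information gathered, relative to the remaining uncertainty.

**Lemma 7 (relative information bound).** *For every stopping time $\tau\le T$,*
$$\mathbb E\sum_{t=\tau}^{T-1}\mathbf 1\{\epsilon_t>1/T\}\frac{g_t(\pi_t)}{\epsilon_t}\le3L^2\,\mathbb P(\tau<T).$$

Small margins are rare under the prior, so large learning times are rarely reached. This yields the main upper bound.

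**Theorem 8 (regret bound for the uniform prior).** *For all $N\ge2$ and $T$,*
$$\Re(\pi_+,T)\le C\,\big(N+N^{1/6}T^{1/3}\big)\ln^3(4NT).$$

### 5.3 Optimality

**Theorem 9 (regret bound for all agents).** *For all $N\ge2$, all $T$, and every agent, even one that knows $T$,*
$$\Re(\pi,T)\ge c\min\big\{T^{2/3},\ N+N^{1/6}T^{1/3}\big\}.$$

**Corollary 10 (near-optimality).** *If $T\ge N^{3/2}$, the regret of $\pi_+$ is within a factor $C\ln^3(2T)$ of the smallest possible. If $T<N^{3/2}$, the same holds for $\pi_+$ run on the first $\max\{2,\lceil T^{2/3}\rceil\}$ arms.*

Cube-root scaling is familiar from Bayesian sequential testing with a sampling cost (Chernoff, 1961). Discarding arms, and the argument for the first half of Theorem 9, follow ideas from many-armed bandits (Berry et al., 1997; Bayati et al., 2020).

## 6 Conclusion

The guarantee of Jeon and Van Roy can be improved to $\min\{T^{2/3},N+N^{1/6}T^{1/3}\}$ up to logarithms, and no further. IDS can attain this rate, but its target must contain something that the mean rewards do not reveal. One bit about the human suffices. We have not removed the logarithmic gap or addressed their conjecture about the full-parameter agent under the uniform prior. Theorem 2 uses the exact symmetry of that prior, and its quantitative form for nearly symmetric priors remains to be determined.

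## A Proofs for Standard Targets

### A.1 Reward-Only Targets

**Proof of Lemma 1.** If $a$ is unopened, the map $(x_a,y_a)\mapsto(-x_a,-y_a)$ preserves the posterior and every mean reward. Hence $\mathbb E_t[x_a\mid\chi]=\mathbb E_t[y_a\mid\chi]=0$. Given $\chi$, either observation is a fair coin. ∎

**Proof of Theorem 2.** The first action is independent of the parameters. Condition on it, and label its arm $1$. Generate in advance the infinite observation sequences of the actions $1$ and $\bar1$.

Let $\mathcal E_+$ be the event that, in both sequences, every nonempty prefix has more ones than zeros. Define $\mathcal E_-$ with ones and zeros exchanged, and let $\mathcal E=\mathcal E_+\cup\mathcal E_-$. A simple random walk from zero with up-probability $p$ is positive at all later times with probability $(2p-1)^+$. Therefore
$$\mathbb P(\mathcal E\mid\theta,\phi)=(x_1y_1)^+,\qquad\mathbb P(\mathcal E)=1/8.$$

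We show by induction that no other arm is opened on $\mathcal E$. Suppose that only arm $1$ is open at time $t\ge1$. On $\mathcal E$ we have $\hat x_1\hat y_1\ge0$, so $\hat\mu_1\ge1/2$. Pulling arm $1$ thus has no larger regret than any action of an unopened arm, and those actions have gain zero. This settles the induction step in case 1.

In case 2 it suffices to show $g_t(1)>0$. Indeed, all actions have positive expected regret, so moving mass from an unopened arm to action $1$ would then strictly reduce the ratio. By data processing we may take $\chi=A^*$, and by reversing signs we may work on $\mathcal E_+$.

Write $x=x_1$ and $y=y_1$. Let $d,d'\ge0$ be the excesses of ones over zeros observed from $1$ and $\bar1$, so that $d+d'\ge1$. The beta posterior gives
$$\mathbb E_t[\mathrm{sgn}(x)\mid |x|=r]=\sigma_d(r):=\frac{(1+r)^d-(1-r)^d}{(1+r)^d+(1-r)^d},$$
and likewise for $y$ with $d'$. Here $\sigma_0=0$, while $\sigma_d$ is positive and increasing on $(0,1)$ for $d\ge1$.

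Let $\Phi$ be the distribution function of $x_2y_2$. Then $\mathbb P_t(A^*=1\mid x,y)=w(xy)$, where $w=\Phi^{N-1}$. The odd part $w_o$ of $w$ is strictly increasing. Its even part is
$$w_e=\tfrac12\big(\Phi^{N-1}+(1-\Phi)^{N-1}\big),$$
which is strictly increasing on $[0,1]$ because $N\ge3$. Averaging over $y$ gives $\mathbb P_t(A^*=1\mid x)=W_e(|x|)+W_o(x)$, where
$$W_e(r)=\mathbb E_t[w_e(r|y|)],\qquad W_o(r)=\mathbb E_t[\sigma_{d'}(|y|)\,w_o(r|y|)].$$
Consequently,
$$\mathrm{Cov}_t(x,\mathbf 1_1)=\mathrm{Cov}_t\big(|x|\sigma_d(|x|),W_e(|x|)\big)+\mathrm{Cov}_t\big(x,W_o(x)\big).$$
Both terms are covariances of nondecreasing functions of one variable, so both are nonnegative. The first is positive if $d\ge1$, and the second is positive if $d'\ge1$. The observation from action $1$ is therefore correlated with $\mathbf 1_1$, and $g_t(1)>0$.

It remains to compute the regret on $\mathcal E$. Each $z_a=x_ay_a$ has density $-\frac12\ln|z|$ on $[-1,1]$. For $z\in(0,1]$, integration gives
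$$\mathbb E(z_2-z)^+=\tfrac12\big(\tfrac14-z+\tfrac34z^2-\tfrac12z^2\ln z\big).$$
On $\mathcal E$ every step loses at least $(z_2-z_1)^+/2$. Hence
$$\frac{\Re(\pi,T)}T\ge\frac12\mathbb E\big[z_1^+(z_2-z_1)^+\big]=\frac18\Big(\frac1{16}-\frac19+\frac3{64}+\frac1{64}\Big)=\frac1{576}.\qquad∎$$

### A.2 The Full-Parameter Target

**Proof of Theorem 3.** Let $\kappa(z)=\ln z-\psi(z)$, where $\psi$ is the digamma function. We use the standard bounds $\frac1{2z}<\kappa(z)<\frac1{2z}+\frac1{12z^2}$. For a Beta$(\alpha,\beta)$ parameter with $\alpha,\beta\ge1$ and $m=\alpha+\beta$, the information in one observation is (Jeon and Van Roy, 2024, Appendix B)
$$\frac1m+\kappa(m)-\frac\alpha m\kappa(\alpha)-\frac\beta m\kappa(\beta).$$
The bounds on $\kappa$ show that this is at least $1/(3m)$.

Set $n=\lfloor N/2\rfloor$ and $\eta=\frac18\min\{1,(n^2/T)^{1/3}\}$. The prior has two kinds of arm.

- Each of $n$ *candidates* has $\phi_a=1$. Its $\theta_a$ is $\frac12+\eta$ with probability $1/n$, and $\frac12$ otherwise.
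- Each remaining arm is a *decoy*, with $\phi_a=\frac12$ and uniform $\theta_a$. Its mean reward is $\frac12$.

Until a candidate is queried, every action has expected regret at least
$$\eta\big(1-(1-1/n)^n-1/n\big)\ge\eta\big(\tfrac12-e^{-1}\big)\ge\eta/8.$$
The first query to a candidate has gain at most $\mathbb E\,\mathrm{kl}(\theta_a,\frac12)\le4\eta^2/n$. Querying a decoy that has been queried $j$ times has gain at least $1/(3(j+2))$.

All queries have the same regret, so IDS uses only queries of maximal gain. Before any candidate is queried, every decoy must therefore have $j\ge n/(12\eta^2)-2\ge n/(24\eta^2)$. Each query costs at least $1$. Thus, almost surely,
$$\sum_{t<T}\Delta_t(A_t)\ge\min\Big\{\frac{T\eta}8,\frac{n^2}{24\eta^2}\Big\}=\frac{T\eta}8.$$
Taking expectations proves the theorem. ∎

## B Proofs of Information-Theoretic Inequalities

In Appendices B–D the target is $(A^*,S)$. This appendix allows any product prior. At a fixed history we drop the time index and write
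$$p_a=\mathbb P_t(A^*=a),\qquad c_a=\mathrm{Cov}_t(\mu_a,\mathbf 1_a),\qquad g=g_t^*,\qquad \ell_a=1-\mu_a.$$

### B.1 From Covariance to Information

**Proof of Lemma 4.** Posterior independence gives
$$\mu_a-\hat\mu_a=y_a(\phi_a-\hat\phi_a)+\hat x_a(\theta_a-\hat\theta_a).$$
Let $W$ be the posterior expectation of $(\phi_a-\hat\phi_a)\mathbf 1_a$ given every parameter except $\phi_a$. The indicator is nondecreasing in $\phi_a$ if $y_a\ge0$, and nonincreasing otherwise. So $\mathrm{sgn}(y_a)W\ge0$, and $|y_a|\le1$ implies $y_aW\le\mathrm{sgn}(y_a)W$. Hence
$$c_a=\mathbb E_t[y_aW]+\hat x_a\mathrm{Cov}_t(\theta_a,\mathbf 1_a)\le\mathrm{Cov}_t(\phi_a,S\mathbf 1_a)+|\mathrm{Cov}_t(\theta_a,\mathbf 1_a)|.\qquad∎$$

The next lemma has a Pinsker form, as in Russo and Van Roy (2016), and a variance-sensitive form, in the spirit of Bubeck and Sellke (2020).

**Lemma 11.** *We have $\delta^2\le2Ng$. Moreover, the numbers $q_a=\min\{p_a,\epsilon\}$ satisfy $\sum_aq_a\le2\epsilon$ and*
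$$c_a\le5\sqrt{g\,q_a\hat\ell_a}+6g.$$

*Proof.* Let $\vartheta$ be $\phi_a$ or $\theta_a$. Put $D=\mathbb E_t[\vartheta\mid\chi]-\hat\vartheta$ and $v=\min\{\hat\vartheta,1-\hat\vartheta\}$. Since $\hat\ell_a$ is a convex combination of $\hat\vartheta$ and $1-\hat\vartheta$, we have $v\le\hat\ell_a$.

The action that observes $\vartheta$ has gain $\mathbb E_t\,\mathrm{kl}(\hat\vartheta+D,\hat\vartheta)$. The identity $\mathrm{kl}(p,q)=\int_q^p\frac{p-z}{z(1-z)}\,dz$ therefore yields
$$g\ge2\,\mathbb E_tD^2,\qquad g\ge\mathbb E_t\frac{D^2}{2(v+|D|)}.\tag{1}$$

Let $Z$ be a function of $\chi$ with $|Z|\le1$ and $\mathbb P_t(Z\ne0)\le q$. Then $|\mathrm{Cov}_t(\vartheta,Z)|\le w:=\mathbb E_t[|D|\mathbf 1\{Z\ne0\}]$. Cauchy–Schwarz and (1) give $w^2\le qg/2$ and $w^2\le2g(qv+w)$. It follows that
$$|\mathrm{Cov}_t(\vartheta,Z)|\le\min\Big\{\sqrt{qg/2},\ \sqrt{2gq\hat\ell_a}+2g\Big\}.\tag{2}$$

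Apply the first bound of (2) to both terms in Lemma 4, with $q=p_a$. This gives $c_a\le\sqrt{2p_ag}$, so
$$\delta\le\mathbb E_t\mu^*-\sum_ap_a\hat\mu_a=\sum_ac_a\le\sqrt{2Ng}.$$

The second bound of (2) gives the claimed estimate of $c_a$ with $p_a$ in place of $q_a$. Let $(a_0,s_0)$ be a most likely value of $\chi$. Then $\sum_{a\ne a_0}p_a\le\epsilon$. This shows that $\sum_aq_a\le2\epsilon$ and that $q_a=p_a$ for $a\ne a_0$.

For $a_0$, use (2) with $Z=(S\mathbf 1_{a_0}-s_0)/2$ and with $Z=\mathbf 1_{a_0}-1$. Each is nonzero with probability at most $\epsilon$. Lemma 4 then gives $c_{a_0}\le3\big(\sqrt{2g\epsilon\hat\ell_{a_0}}+2g\big)$, which completes the proof. ∎

### B.2 From Information to Regret

Write $r_t=\Delta_t(\pi_t)$ and $i_t=g_t(\pi_t)$ for the agent $\pi_+$. The following properties of IDS are known (Kirschner et al., 2020, 2021). We include the short proof.

**Lemma 12.** *We have $r_t\le2\delta_t$ and $r_tg_t^*\le8i_t$.*

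*Proof.* If $\delta=0$, then $r=0$. Otherwise $g>0$ by Lemma 11. Mix a greedy action with a most informative action, giving the latter weight $\delta/2$. Regrets are at most $2$, so this mixture has regret at most $2\delta$ and gain at least $\delta g/2$. Hence $r^2/i\le8\delta/g\le8r/g$.

Suppose that $r>2\delta$. Mix a greedy action with $\pi_t$, giving $\pi_t$ weight $\delta/(r-\delta)$. The resulting ratio is at most $4\delta(r-\delta)/i<r^2/i$, a contradiction. ∎

Let $h_t$ be the entropy of $\chi$ under $\mathbb P_t$. Then $0\le h_t\le\ln2N$ and $\mathbb E_th_{t+1}=h_t-i_t$.

**Proof of Theorem 5.** Lemmas 11 and 12 give $r_t^3\le4\delta_t^2r_t\le8Ng_t^*r_t\le64Ni_t$. Also $\mathbb E\sum_ti_t\le\ln2N$. The result follows from Hölder's inequality. ∎

**Proof of Lemma 7.** Let $V_t=\ln(1+Th_t)$, which lies in $[0,L]$. By concavity,
$$V_t-\mathbb E_tV_{t+1}\ge\frac{i_t}{h_t+1/T}.$$
If $\epsilon_t>1/T$, Fano's inequality gives $h_t\le\epsilon_t\ln(2eN/\epsilon_t)\le2L\epsilon_t$, and so $h_t+1/T\le3L\epsilon_t$. Each summand in the lemma is therefore at most $3L(V_t-\mathbb E_tV_{t+1})$. The event $\{\tau\le t\}$ is determined by $H_t$, so the expected sum is at most
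$$3L\,\mathbb E[V_\tau-V_T]\le3L^2\,\mathbb P(\tau<T).\qquad∎$$

## C Bounding the Learning Time

We return to the uniform prior. Every posterior has full support, so $\delta_t>0$, and $K_t$ is finite by Lemma 11.

### C.1 Properties of the Prior

The losses $\ell_a$ are independent, with density $f(u)=-\ln|1-2u|$ on $[0,1]$. Let $F$ be their distribution function. On $(0,\frac12)$ the ratio $f(u)/u$ increases from $2$, so $F(u)/u^2$ increases from $1$ to $2$. Using also $F(u)=1-F(1-u)$ and $f(\frac14)<\frac34$, we obtain
$$u^2\le F(u)\le4u^2\ \text{ on }[0,1],\qquad 2u\le f(u)\le3u\ \text{ on }[0,\tfrac14].\tag{3}$$

**Lemma 13.** *For all $u>0$, $\mathbb P(M\le u)\le Cu$.*

*Proof.* The density of $\gamma$ at $v$ is
$$
\begin{aligned}
N(N-1)\int f(z)f(z+v)(1-F(z+v))^{N-2}dz
&\overset{(a)}\le N^2\int f^2(1-F)^{N-2}\\
&\overset{(b)}\le N^2\Big(\int_0^{1/4}9z^2e^{-(N-2)z^2}dz+2e^{-(N-2)/16}\Big)\\
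&\le C\sqrt N,
\end{aligned}
$$
where (a) follows from $F(z+v)\ge F(z)$ and Cauchy–Schwarz, and (b) follows from (3) and $\int f^2=2$. Hence $\mathbb P(\sqrt N\gamma\le u)\le Cu$.

Now let $u\le\frac12$. If $A^*=a$ and $|y_a|\le u$, then every arm has loss at least $\frac14$. So $\mathbb P(|y_{A^*}|\le u)\le Nu(15/16)^{N-1}\le Cu$. The case $u>\frac12$ is trivial. ∎

### C.2 Restricting to a Few Arms

For a set $G$ of arms, write $p_G=\sum_{a\in G}p_a$, $c_G=\sum_{a\in G}c_a$ and $\mathbf 1_G=\mathbf 1\{A^*\in G\}$. Let $p_{\max}=\max_ap_a$.

**Lemma 14.** *If $p_G>0$, then*
$$(p_G-p_{\max})\,\mathbb E_t[\gamma\mid A^*\in G]\le c_G,\qquad \delta\le c_G+(1-p_G)\min_a\hat\ell_a.$$

*Proof.* We start from the identity $\mathbb E_t[\mu^*\mathbf 1_G]=c_G+\sum_{a\in G}p_a\hat\mu_a$. For $a\in G$, the indicator $\mathbf 1_G$ is nondecreasing in $\mu_a$. The mean rewards are independent under $\mathbb P_t$, so $\mathbb E_t[\mu_a\mathbf 1_G]\ge p_G\hat\mu_a$. Since $\mu^*-\mu_a\ge\gamma$ for $a\ne A^*$,
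$$(p_G-p_{\max})\,\mathbb E_t[\gamma\mathbf 1_G]\le\sum_{a\in G}p_a\mathbb E_t[(\mu^*-\mu_a)\mathbf 1_G]\le p_Gc_G.$$
This is the first claim. The same identity and $\mu^*\le1$ give $\mathbb E_t\mu^*\le c_G+p_G\max_a\hat\mu_a+1-p_G$. Subtracting $\max_a\hat\mu_a$ gives the second. ∎

### C.3 Proof of Lemma 6

*Regular histories.* Let $\mathcal T$ be the event that $\min_a\ell_a\le\lambda$ and that
$$\#\{a:\ell_a\le u\}\le8Nu^2\quad\text{for all }u\in\{\lambda,2\lambda,4\lambda,\dots\}.$$
By (3), the first condition fails with probability at most $e^{-N\lambda^2}=e^{-2L}$. The count at level $u$ is binomial with mean at most $4Nu^2$. By a Chernoff bound it exceeds $8Nu^2$ with probability at most $e^{(4(e-1)-8)Nu^2}\le e^{-Nu^2}$. Summing gives $\mathbb P(\mathcal T^c)\le3e^{-2L}$.

Call a history *regular* if $\mathbb P_t(\mathcal T^c)\le\zeta:=1/(16NT)$. By Markov's inequality, $H_t$ is not regular with probability at most $3/(NT)$. Fix a regular history with $\epsilon>1/T$ and $K\ge C_0NL$, and let
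$$G=\{a:\hat\ell_a\le2\lambda\}.$$

*The set $G$ is small.* If $\hat\ell_a\le u$, then $\mathbb P_t(\ell_a\le2u)\ge\frac12$. So for $u=2^j\lambda$ with $j\ge0$,
$$\#\{a:\hat\ell_a\le u\}\le2(32Nu^2+N\zeta)\le65Nu^2.$$
Taking $u=2\lambda$, and then summing over dyadic ranges, we get
$$|G|\le520L,\qquad\sum_{a\notin G}\frac1{\hat\ell_a}\le\sum_{j\ge1:\,2^j\lambda<1}260N\,2^j\lambda\le520N.\tag{4}$$

*The set $G$ probably contains $A^*$.* Let $a\notin G$ and $\zeta_a=\mathbb P_t(A^*=a,\mathcal T^c)$. On $\mathcal T$ the optimal arm has loss at most $\lambda<\hat\ell_a/2$. Hence
$$c_a=p_a\hat\ell_a-\mathbb E_t[\ell_a\mathbf 1_a]\ge\tfrac12p_a\hat\ell_a-\zeta_a.$$
Lemma 11 and the AM–GM inequality give $c_a\le\frac14p_a\hat\ell_a+31g$. Together these show that $p_a\le(124g+4\zeta_a)/\hat\ell_a$. By (4), $\sum_a\zeta_a\le\zeta$ and $\lambda\ge1/N$,
$$1-p_G\le C_1Ng+\frac1{8T},\qquad C_1=124\cdot520.\tag{5}$$
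Set $C_0=8C_1$. Since $g=\epsilon/K$ and $\epsilon>1/T$, we obtain $1-p_G\le\epsilon/4$.

*The bound on $\delta$.* Lemma 11, Cauchy–Schwarz and (4) give
$$c_G\le5\sqrt{4\lambda g\epsilon|G|}+6g|G|\le C\epsilon\Big(\sqrt{\frac{L\lambda}K}+\frac LK\Big)\le C\epsilon\sqrt{\frac B{NK}},\tag{6}$$
where the last step uses $K\ge NL\ge L/\lambda$. The set $G$ is nonempty, so $\min_a\hat\ell_a\le\min\{1,2\lambda\}$. Insert (5) and (6) into the second claim of Lemma 14. Since $\lambda Ng\le B/K$, this gives the stated bound on $\delta$.

*The bound on $M$.* Suppose first that $p_{\max}\le1-\epsilon/2$. Then $p_G-p_{\max}\ge\epsilon/4$. Lemma 14 and (6) give
$$\mathbb E_t[\sqrt N\gamma\mid A^*\in G]\le C\sqrt{B/K}.$$
Since $p_G\ge\frac34$, Markov's inequality proves the claim.

Otherwise some arm has $p_a>1-\epsilon/2\ge\frac12$. No value of $\chi$ has probability above $1-\epsilon$, so both $(a,1)$ and $(a,-1)$ have probability above $\epsilon/2$. Let $m_\pm=\mathbb E_t[y_a\mid\chi=(a,\pm1)]$, so that $m_-\le0\le m_+$. The first bound of (1), applied to $\theta_a$, gives
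$$g\ge\frac\epsilon4\big[(m_+-\hat y_a)^2+(m_--\hat y_a)^2\big]\ge\frac\epsilon8(m_+-m_-)^2.$$
Therefore $\mathbb E_t[\,|y_a|\mid A^*=a]\le m_+-m_-\le\sqrt{8/K}$. By Markov's inequality, $\mathbb P_t(|y_{A^*}|\le6/\sqrt K)\ge\frac14$. The claim follows because $B\ge1$. ∎

## D IDS Regret Bound

**Proof of Theorem 8.** Let $Q=N+N^{1/6}T^{1/3}$, and recall that $\Re(\pi_+,T)=\mathbb E\sum_{t<T}r_t$. Call $t$ *active* if $H_t$ is regular and $\epsilon_t>1/T$.

Irregular times contribute at most $2T\cdot3/(NT)\le3$. Since $r_t\le2\delta_t\le2\epsilon_t$, times with $\epsilon_t\le1/T$ contribute at most $2$. It remains to treat active times, at which Lemma 12 gives
$$r_t\le8K_t\,i_t/\epsilon_t.\tag{7}$$

Let $k_0=C_0NL$. For $k\ge k_0$, let $\tau_k$ be the first active time $t<T$ with $K_t\ge k$, or $T$ if there is none. Conditioning on the history at $\tau_k$ and applying Lemmas 6 and 13 gives
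$$\mathbb P(\tau_k<T)\le4\,\mathbb P\big(M\le C\sqrt{B/k}\big)\le C\sqrt{B/k}.\tag{8}$$
Let $k_1$ be the first of $k_0,2k_0,4k_0,\dots$ that is at least $(LQ)^2/B$. We divide the active times into three ranges.

*Times with $K_t<k_0$.* By (7) and Lemma 7 with $\tau=0$, these contribute at most $24L^2k_0\le CL^3N$.

*Times with $k_0\le K_t<k_1$.* Fix $k=2^jk_0<k_1$. No active time with $K_t\in[k,2k)$ precedes $\tau_k$. By (7), (8) and Lemma 7, these times contribute at most
$$48kL^2\,\mathbb P(\tau_k<T)\le CL^2\sqrt{Bk}.$$
Every such $k$ is below $(LQ)^2/B$, so the geometric sum over $j$ is at most $CL^3Q$.

*Times with $K_t\ge k_1$.* These occur only if $\tau_{k_1}<T$. Their contribution is at most
$$
\begin{aligned}
CT\Big(\sqrt{\frac B{Nk_1}}+\frac B{k_1}\Big)\sqrt{\frac B{k_1}}+2
&\overset{(a)}\le C\frac{TB^2}{\sqrt N(LQ)^2}+C\frac{TB^3}{(LQ)^3}+2\\
&\overset{(b)}\le CLQ+CL^{3/2}N+2.
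\end{aligned}
$$
The first expression comes from $r_t\le2\delta_t$, Lemma 6 and (8). Step (a) uses $k_1\ge(LQ)^2/B$, and step (b) uses $B^2=2NL^3$ and $T\sqrt N\le Q^3$.

The total is at most $CL^3Q$. ∎

## E Lower Bound for All Agents

**Lemma 15.** *Every agent has $\Re(\pi,T)\ge c\min\{N,T^{2/3}\}$.*

*Proof.* Let $c_0=\mathbb E\max\{\mu_1,\mu_2\}-\frac12>0$. While at least two arms are unopened, opening one has conditional expected regret at least $c_0$. In particular $\Re\ge c_0$, which handles $N<128$.

For $N\ge128$, let $m=\lfloor\min\{N/128,T^{2/3}\}\rfloor$. If at least $m$ arms are opened by time $T$ with probability at least $\frac14$, then $\Re\ge c_0m/4$. Suppose otherwise.

List the arms in the order of opening, followed by the unopened arms in index order. Given the history and the parameters of the opened arms, the unopened arms still have their prior law. The listed losses are therefore independent with law $F$. Put $u=1/(4\sqrt m)$. Each of the following events has probability at least $\frac34$:

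- Fewer than $m$ arms are opened. This is our assumption.
- The first $m$ listed losses all exceed $u$. By (3), this fails with probability at most $4mu^2=\frac14$.
- Some arm has loss at most $u/2$. This fails with probability at most $e^{-N/(64m)}\le e^{-2}$.

All three hold with probability at least $\frac14$, and then every step loses at least $u/2$. Hence $\Re\ge T/(32\sqrt m)\ge m/32$. ∎

**Lemma 16.** *If $T\ge N$, every agent has $\Re(\pi,T)\ge cN^{1/6}T^{1/3}$.*

*Proof.* Let $m_a=\min_{b\ne a}\ell_b$ and
$$J_a=\sum_{t<T}\Big(\mathbf 1\{A_t=\bar a\}+(m_a-\ell_a)^+\mathbf 1\{A_t\ne a\}+(\ell_a-m_a)^+\mathbf 1\{A_t=a\}\Big).$$
Summed over $a$, each of the three terms is at most $\mu^*-\mu_{A_t}$. So $3\Re\ge\sum_a\mathbb EJ_a$.

Set $s=1/(12\sqrt N)$ and $\eta=(s/T)^{1/3}/24$. Since $T\ge N$, we have $\eta\le s/4$. Consider the event
$$\mathcal E_a=\{1-\phi_a\le s,\ 2s\le m_a\le3s\}.$$
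Requiring exactly one other loss in $[2s,3s]$ and the rest above $3s$, we find from (3) that
$$\mathbb P(\mathcal E_a)\ge s\cdot(N-1)\,5s^2(1-36s^2)^{N-2}\ge s/80.$$

Condition on all parameters except $\theta_a$, with $\mathcal E_a$ holding. The variable $w=1-\theta_a$ remains uniform, and $\ell_a=1-\phi_a+x_aw$ with $x_a\in[\frac56,1]$. Thus $\ell_a=m_a$ at a point $w_0\in[s,4s]$.

For $v\in[\eta,2\eta]$, let $\mathbb P_\pm$ be the law of the history when $w=w_0\pm v$. Both values lie in $(0,\frac12)$. Arm $a$ is best by at least $\eta/2$ under $\mathbb P_-$, and it is suboptimal by at least $\eta/2$ under $\mathbb P_+$. Only the query $\bar a$ distinguishes the two laws, and each such query contributes relative entropy
$$\mathrm{kl}(w_0-v,w_0+v)\le\frac{(2v)^2}{(w_0+v)(1-w_0-v)}\le\frac{32\eta^2}s.$$

If the expected number of these queries under $\mathbb P_-$ is below $s/(64\eta^2)$, the chain rule and Pinsker's inequality bound the total variation distance by $\frac12$. In that case $\mathbb P_-(A_t\ne a)+\mathbb P_+(A_t=a)\ge\frac12$ for every $t<T$. In either case,
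$$\mathbb E_-J_a+\mathbb E_+J_a\ge\min\Big\{\frac s{64\eta^2},\frac{T\eta}4\Big\}=\frac{T\eta}4.$$
Integrating over $v$ and summing over arms gives
$$3\Re\ge N\cdot\frac s{80}\cdot\frac{T\eta^2}4\ge cN^{1/6}T^{1/3}.\qquad∎$$

**Proof of Theorem 9.** If $T<N$, Lemma 15 gives $cT^{2/3}$. If $T\ge N$, average the bounds of Lemmas 15 and 16. ∎

**Proof of Corollary 10.** If $T\ge N^{3/2}$, then $N+N^{1/6}T^{1/3}\le2T^{2/3}$ and $L\le C\ln(2T)$. Theorems 8 and 9 give the claim.

Otherwise let $n=\max\{2,\lceil T^{2/3}\rceil\}\le N$. By (3), restricting to the first $n$ arms costs at most
$$T\,\mathbb E\min_{a\le n}\ell_a\le T\int_0^\infty e^{-nu^2}du\le T^{2/3}.$$
Theorem 8 bounds the regret within those arms by $CT^{2/3}\ln^3(2T)$, and Theorem 9 gives the lower bound $cT^{2/3}$. ∎
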